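# Measuring the Belief Hierarchies of the Universal Belief Base Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lorini defined a universal epistemic model directly, as the set of all multi-agent belief bases, in place of the usual construction by belief hierarchies of length $\omega$. We ask how long hierarchies must be in order to describe the states of this model up to bisimilarity. We show that the answer is exactly the closure ordinal $\kappa$ of positive induction over the reals, which exceeds $\omega_1$. This holds for any number of agents, both for belief and, if hierarchies mention at least one atom, for knowledge. We also provide (i) a characterization of the generated submodels of the universal model, (ii) a dichotomy for belief: under an integrity constraint the length is either finite or $\kappa$, and deciding which is PSPACE-complete, and (iii) a proof that, for hierarchies over all atoms, allowing only computable bases lowers the length to exactly $\omega_1^{CK}$.

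## 1 Introduction

Mertens & Zamir [14] built the universal type space from hierarchies that list an agent's beliefs of first order, of second order, and so on. For their probabilistic beliefs, the finite orders tell the whole story. Qualitative hierarchies, introduced by Fagin et al. [5], behave differently: two states may agree at all finite orders and disagree at a transfinite one [3, 4]. Heifetz & Samet [7] defined the *rank* of a knowledge space as the order at which no further distinction appears. They showed that ranks are unbounded, so that no knowledge space contains all others. Mariotti et al. [13] recovered a universal space, made of hierarchies of length $\omega$, by admitting only compact and continuous possibility models.

Lorini [12] proposed a universal model that involves no hierarchies at all. In the semantics of [11], a state consists of a valuation and one set of formulas per agent, and an agent's alternatives are the states that satisfy her formulas. The *universal context* is the set of all states. In the basic epistemic language it has the same validities as the hierarchical construction [12], and it has since served as a basis for model checking [10].

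Validities concern only the finite orders. The universal context is a particular Kripke model, so it has a particular rank, and this rank appears not to have been studied. Our aim is to compute it. In other words, we ask how many steps of the inductive construction are replaced by the one-line definition of [12].

The answer is the ordinal $\kappa$ at which positive inductive definitions over the reals close [16]. The reason is topological. The states form a Cantor space, on which the accessibility relations are closed but do not vary continuously. We show that every Kripke model of this kind occurs inside the universal context, and that such models can simulate every positive induction over the reals. Thus the weakening of continuity to upper semicontinuity takes us from the $\omega$ of [13] to $\kappa$.

The closest results that we know outside epistemic logic concern transition systems. Sánchez Terraf [17] proved that bisimilarity of countable systems is $\Sigma^1_1$-complete. Moroni & Sánchez Terraf [15] studied an analogous rank for Markov processes on separable spaces, obtaining arbitrarily large countable values and, consistently, an uncountable one. We compute an exact value for a given model, in ZFC. Our lower bound combines two known techniques: evaluation games for inductive definitions [16], and the encoding of games by bisimilarity due to Balcázar et al. [1], developed by Jančar & Srba [8] under the name of Defender's forcing.

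Section 2 recalls the semantics and defines rank. Section 3 characterizes the generated submodels of the universal context, and Section 4 computes its rank. Section 5 treats integrity constraints, Section 6 treats computable belief bases, and Section 7 concludes. The longer proofs are in the appendix.

## 2 Belief bases and belief hierarchies

### 2.1 Contexts

The definitions of this subsection come from [12]. Fix a countably infinite set $\mathit{Atm}$ of atoms and agents $1,\dots,n$, with $n\ge1$. The language $\mathcal L_0$ is given by
$$\alpha::=p\mid\neg\alpha\mid\alpha\wedge\alpha\mid\triangle_i\alpha ,$$
where $\triangle_i\alpha$ says that $\alpha$ belongs to the belief base of agent $i$.

**Definition 1 (State).** A *state* is a tuple $B=(B_1,\dots,B_n,V)$ with $B_i\subseteq\mathcal L_0$ and $V\subseteq\mathit{Atm}$. We put $B\models p$ iff $p\in V$, and $B\models\triangle_i\alpha$ iff $\alpha\in B_i$. Boolean connectives are classical.

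**Definition 2 (Epistemic alternatives).** We write $B\,R_i\,B'$ if $B'\models\alpha$ for all $\alpha\in B_i$. A state $B$ is *correct* if $B\,R_i\,B$ for all $i$.

**Definition 3 (Contexts).** The *universal context* $\mathbf B$ is the set of all states. The *correct universal context* $\mathbf{CB}$ is the set of correct states. For $\alpha\in\mathcal L_0$, the *$\alpha$-contexts* $\mathbf B_\alpha$ and $\mathbf{CB}_\alpha$ consist of those of their members that satisfy $\alpha$.

The first context models belief and the second models knowledge. We regard any set of states as a Kripke model by restricting the relations $R_i$ to it.

### 2.2 Rank

Let $M=(W,R_1,\dots,R_n,V)$ be a Kripke model, where $V(w)$ is the set of atoms true at $w$. Let $P\subseteq\mathit{Atm}$ be the set of atoms that hierarchies are about.

**Definition 4 (Hierarchies and rank).** Equivalence relations $\equiv_\xi$ on $W$ are defined for all ordinals $\xi$:

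- $w\equiv_0v$ iff $V(w)\cap P=V(v)\cap P$;
- $w\equiv_{\xi+1}v$ iff $w\equiv_0v$ and, for every $i$, the sets $R_i(w)$ and $R_i(v)$ meet the same $\equiv_\xi$-classes;
- at a limit $\lambda$, $w\equiv_\lambda v$ iff $w\equiv_\xi v$ for all $\xi<\lambda$.

The $\equiv_\xi$-class of $w$ is its *belief hierarchy of length $\xi$*. The *rank* $\mathrm{rk}_P(M)$ is the least $\xi$ such that $\equiv_\xi$ equals $\equiv_{\xi+1}$.

The relations decrease with $\xi$, and their final value is bisimilarity over $P$, written $\sim$. Hence
$$\xi<\mathrm{rk}_P(M)\iff\text{there are }w,v\text{ with }w\equiv_\xi v\text{ and }w\not\sim v.\tag{1}$$
A *generated submodel* is a subset closed under all the $R_i$. Passing to a generated submodel does not change the relations $\equiv_\xi$ between its states.

## 3 Generated submodels of the universal context

Call a formula *prime* if it is an atom or has the form $\triangle_i\alpha$. A state amounts to an arbitrary set of primes, namely those true at it. So $\mathbf B$ is a copy of the Cantor space $\mathcal C=2^\omega$, and its clopen sets are the sets $\mathbf B_\alpha$. The relation $R_i$ is closed, since its complement is the union of the sets $\mathbf B_{\triangle_i\alpha}\times\mathbf B_{\neg\alpha}$. It follows that $\mathbf{CB}$ is closed too.

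**Definition 5 (Semicontinuous and closed models).** Let $M$ be a Kripke model on a subspace $W$ of $\mathcal C$, in which every atom has a clopen truth set.

- $M$ is *semicontinuous* if every $R_i(w)$ is compact and $\{w:R_i(w)\subseteq U\}$ is open whenever $U$ is open.
- $M$ is *closed* if $W$ is compact and every $R_i$ is closed.

Closed models are semicontinuous, because projections of compact sets are closed. The next theorem says in what sense the universal context is universal.

**Theorem 1.** *Let $M$ be a Kripke model. Then,*

- *$M$ is isomorphic to a generated submodel of $\mathbf B$ iff it is isomorphic to a semicontinuous model;*
- *$M$ is isomorphic to a generated submodel of $\mathbf{CB}$ iff it is isomorphic to a reflexive semicontinuous model.*

We shall need a stronger form, in which finitely many explicit beliefs are prescribed. Let $\Pi$ be a finite set of primes which, along with $\triangle_i\beta$, contains all primes occurring in $\beta$. A *pattern* is a subset $t\subseteq\Pi$, read as a truth assignment to $\Pi$. The pattern of a state is the set of members of $\Pi$ true at it. We write $t\to_it'$ if $t'\models\beta$ for all $\triangle_i\beta\in t$.

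**Lemma 2.** *Let $M$ be semicontinuous. Let $w\mapsto t(w)$ be a locally constant assignment of patterns such that $t(w)\cap\mathit{Atm}=V(w)\cap\Pi$, and $t(w)\to_it(v)$ whenever $wR_iv$. Then there is a continuous injection $e:W\to\mathbf B$ such that $e(w)$ has valuation $V(w)$ and pattern $t(w)$, and*
$$R_i(e(w))=e[R_i(w)]\quad\text{for all }w\text{ and }i.$$

For finite models, the embedding of [12] names worlds by fresh atoms and builds a smaller context from them. Lemma 2 names worlds by explicit beliefs in tautologies, and adds enough beliefs to exclude every other state of $\mathbf B$.

Theorem 1 follows at once. Generated submodels of the closed models $\mathbf B$ and $\mathbf{CB}$ are semicontinuous, and those of $\mathbf{CB}$ are reflexive. Conversely, apply Lemma 2 with $\Pi=\emptyset$. If $M$ is reflexive, then each $e(w)$ is correct.

**Corollary 3.** *Every image-finite model with at most $2^{\aleph_0}$ worlds is isomorphic to a generated submodel of $\mathbf B$, and of $\mathbf{CB}$ if it is reflexive.*

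The logics of common belief over all models and over reflexive models have the finite model property [6]. By Corollary 3, they are also the logics of common belief of $\mathbf B$ and of $\mathbf{CB}$, a comparison left open in [12].

## 4 Rank of the universal context

A relation on $\mathcal C$ is *projective* if it is obtained from a Borel relation by finitely many projections and complementations.

**Definition 6 (Closure ordinal).** A *positive formula* $\theta(\bar x,X)$ is a first-order formula with variables ranging over $\mathcal C$. It is built from projective relations and from a relation variable $X$, of the arity of $\bar x$, that occurs only positively. Its stages are
$$I^0=\emptyset,\qquad I^{\xi+1}=\{\bar x:\theta(\bar x,I^\xi)\},$$
with unions at limits. Their union is $I^\infty$, and $|\theta|$ is the least $\xi$ with $I^\xi=I^{\xi+1}$. We let $\kappa$ be the supremum of all the ordinals $|\theta|$.

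Up to a Borel bijection of domains, this is the closure ordinal of second-order arithmetic with parameters. It is also the least ordinal such that $L_\kappa(\mathbb R)$ is admissible [2, 16], although our proofs use only Definition 6.

We have $\omega_1<\kappa<(2^{\aleph_0})^+$. For the first inequality, order the codes of countable ordinals by order type, add a top element, and perform induction along this projective well-founded relation. For the second, there are continuum many formulas and each closes before $(2^{\aleph_0})^+$.

The following is our main result.

**Theorem 4.** *Let $n\ge1$ and $P\subseteq\mathit{Atm}$. Then,*

- $\mathrm{rk}_P(\mathbf B)=\kappa$;
- $\mathrm{rk}_P(\mathbf{CB})=\kappa$ *if $P\neq\emptyset$.*

The condition in the second item is necessary, since without atoms all states of a reflexive model are bisimilar.

The proof rests on three lemmas. The first gives the upper bound.

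**Lemma 5.** *Every closed model has rank at most $\kappa$, for every $P$.*

The second turns stages of an induction into lengths of hierarchies. By a *frame* we mean a one-agent model in which no atom is ever true.

**Lemma 6.** *For every positive formula $\theta(x_1,\dots,x_k,X)$ there are a closed frame $N$ and continuous maps $a,b:\mathcal C^k\to N$ such that*

- *if $\bar x\notin I^\xi$, then $a(\bar x)\equiv_\xi b(\bar x)$;*
- *if $\bar x\in I^\infty$, then $a(\bar x)\not\sim b(\bar x)$.*

The third places closed frames inside contexts.

**Definition 7 (Pattern graph).** For $\alpha\in\mathcal L_0$, let $\Pi_\alpha$ be the set of primes occurring in $\alpha$, at any depth. The graph $G_\alpha$ has as vertices the patterns $t\subseteq\Pi_\alpha$ with $t\models\alpha$, and as edges those of the relations $\to_i$. Loops count as cycles.

**Lemma 7.** *Let $N$ be a closed frame. Suppose that*

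- *$K=\mathbf B_\alpha$ and $G_\alpha$ has a cycle, or*
- *$K=\mathbf{CB}_\alpha$ is nonempty and some atom of $P$ does not occur in $\alpha$.*

*Then there is a continuous map $j:N\to K$ such that, for all $w,v$ and $\xi$, we have $w\equiv_\xi v$ in $N$ iff $j(w)\equiv_\xi j(v)$ in $K$.*

To combine the lemmas, let $K$ be as in Lemma 7 and let $\xi<\kappa$. Choose $\theta$ with $\xi<|\theta|$, and choose $\bar x\in I^{\xi+1}\setminus I^\xi$. The states $j(a(\bar x))$ and $j(b(\bar x))$ have the same hierarchy of length $\xi$ and are not bisimilar. By (1) and Lemma 5,
$$\mathrm{rk}_P(K)=\kappa\quad\text{for every }K\text{ as in Lemma 7.}\tag{2}$$
Theorem 4 is the case $\alpha=\neg(p\wedge\neg p)$. The empty pattern has a loop, and any state with empty bases is correct. If $P\neq\emptyset$, we choose $p$ so that $P\setminus\{p\}\ne\emptyset$.

The same lemmas show that the redundancy in these contexts cannot be removed by a Borel map.

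**Corollary 8.** *For $K$ as in Lemma 7, bisimilarity on $K$ is not projective. In particular, no Borel map from $K$ to a Polish space has the bisimilarity classes as its fibres.*

Indeed, taking $\theta=Q(x)$ shows that the complement of every projective set $Q$ is a continuous preimage of $\sim$. Each level of the projective hierarchy is closed under continuous preimages, and the hierarchy is proper [9].

## 5 Integrity constraints

The formula $\alpha$ defining an $\alpha$-context plays the role of an integrity constraint. One might hope to obtain a context of rank $\omega$, as in [13], by choosing the constraint well. This is impossible in $\mathbf B$.

**Theorem 9.** *Let $\alpha\in\mathcal L_0$ and $P\subseteq\mathit{Atm}$. Then,*

- *$\mathrm{rk}_P(\mathbf B_\alpha)=\kappa$ if $G_\alpha$ has a cycle, and $\mathrm{rk}_P(\mathbf B_\alpha)\le2^{|\Pi_\alpha|}$ otherwise;*
- *$\mathrm{rk}_P(\mathbf{CB}_\alpha)=\kappa$ if $\mathbf{CB}_\alpha$ is nonempty and some atom of $P$ does not occur in $\alpha$.*

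Thus a constraint on belief either bounds the length of all chains of alternatives, or leaves the rank as large as it was. The two cases can be told apart effectively.

**Theorem 10.** *For fixed $n\ge1$ and $P$, deciding from $\alpha$ whether $\mathrm{rk}_P(\mathbf B_\alpha)=\kappa$ is PSPACE-complete.*

## 6 Computable belief bases

In this section $P=\mathit{Atm}$. Call a state *computable* if the set of primes true at it is decidable.

Theorem 4 provides, for each $\xi<\kappa$, a pair of states that hierarchies of length $\xi$ fail to separate. One member of the pair can be kept fixed and computable. Take effective enumerations without repetitions $p_0,p_1,\dots$ of the atoms and $\pi_0,\pi_1,\dots$ of the primes. Let $B^*$ have empty valuation, empty bases for the agents other than 1, and
$$B_1^*=\{\,p_k\to\triangle_1\pi_k,\ \ \neg p_k\to\triangle_1\neg\pi_k\ :\ k\in\omega\,\}.$$
Agent 1 believes that the atoms dictate her explicit beliefs.

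**Proposition 11.** *For every $\xi<\kappa$ there is a state $B'$ such that, in $\mathbf B$, we have $B'\equiv_\xi B^*$ and $B'\not\sim B^*$.*

The alternatives of $B^*$ include noncomputable states. If these are removed from the context, the rank becomes countable, but it remains far above $\omega$. Let $\omega_1^{CK}$ be the least ordinal that is not the type of a computable well-ordering.

**Theorem 12.** *For $P=\mathit{Atm}$, the following contexts have rank exactly $\omega_1^{CK}$:*

- *the set of computable states;*
- *the set of computable correct states.*

## 7 Conclusion

We have determined the length of the belief hierarchies that the belief base abstraction represents implicitly. The universal context contains exactly the semicontinuous models as generated submodels, and its rank is $\kappa$. An integrity constraint on belief can lower this rank only to a finite number, whereas computability lowers it to $\omega_1^{CK}$.

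Two questions remain open. The first concerns the state of maximal general uncertainty of [12], in which all bases are empty. We do not know whether a hierarchy of some length below $\kappa$ determines it up to bisimilarity, or whether it behaves like $B^*$. The second concerns introspection. The models built in our proofs are not transitive in general, and a version of Theorem 4 for S5 would need a different encoding.

## A Proofs

A finite disjoint union of closed subsets of finite powers of $\mathcal C$ is identified with a closed subset of $\mathcal C$, using finite prefixes and interleaving.

### A.1 Proof of Lemma 2

Fix an atom $p$. For $\beta\in\mathcal L_0$ and $k\in\omega$, put
$$\beta^{(k)}=\neg^{2k}(\beta\wedge\beta),\qquad\nu_k=\neg^{2k+1}(p\wedge\neg p),$$
where $\neg^r$ is a string of $r$ negations. These formulas are pairwise distinct. Each $\beta^{(k)}$ is equivalent to $\beta$, and each $\nu_k$ is a tautology. Choose $m$ so that $\Pi$ contains no $\triangle_i\beta^{(k)}$ and no $\triangle_i\nu_k$ with $k\ge m$.

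We assign a clopen set $\|\pi\|\subseteq W$ to each prime $\pi$, by recursion on the nesting depth of the operators $\triangle_i$. The assignment extends to Boolean combinations in the usual way.

1. For an atom $q$, let $\|q\|=\{w:q\in V(w)\}$.
2. For $\pi\in\Pi$, let $\|\pi\|=\{w:\pi\in t(w)\}$. On atoms this agrees with clause 1.
3. Let $\|\triangle_1\nu_{m+k}\|=\{w:w(k)=1\}$, recalling that $W\subseteq2^\omega$.
4. Once $\|\beta\|$ is defined, the set $\{w:R_i(w)\subseteq\|\beta\|\}$ is open. Write it as a union of clopen sets $A_0,A_1,\dots$, and let $\|\triangle_i\beta^{(m+k)}\|=A_k$.
5. For every other prime $\pi$, let $\|\pi\|=\emptyset$.

Let $e(w)$ be the state whose true primes are the $\pi$ with $w\in\|\pi\|$. Then $e(w)\models\beta$ iff $w\in\|\beta\|$. The map $e$ is continuous, it is injective by clause 3, and it has the required valuations and patterns.

We claim that $w\in\|\triangle_i\gamma\|$ implies $R_i(w)\subseteq\|\gamma\|$. For clause 2, the primes of $\gamma$ lie in $\Pi$, so $\|\gamma\|=\{v:t(v)\models\gamma\}$, and the hypothesis on $t$ applies. For clauses 3–5 the claim is immediate. Hence $e[R_i(w)]\subseteq R_i(e(w))$.

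Conversely, let $B\notin e[R_i(w)]$. This set is compact, so some clopen set $\mathbf B_\beta$ includes it and omits $B$. Then $R_i(w)\subseteq\|\beta\|$. By clause 4, the base of agent $i$ at $e(w)$ contains some $\beta^{(m+k)}$. This formula is false at $B$, so $B\notin R_i(e(w))$. ∎

### A.2 Proof of Corollary 3

Take a countable family of subsets of $W$ that separates points and contains the truth sets of the atoms. Close it under Boolean operations and under the maps $A\mapsto\Box_iA=\{w:R_i(w)\subseteq A\}$. The resulting countable algebra is a base of a topology, and enumerating it embeds $W$ in $\mathcal C$.

The finite sets $R_i(w)$ are compact. If $R_i(w)\subseteq U$ with $U$ open, then $R_i(w)\subseteq A\subseteq U$ for some $A$ in the algebra. So $\Box_iA$ is a neighbourhood of $w$ included in $\Box_iU$. The model is therefore semicontinuous, and Theorem 1 applies. ∎

### A.3 Proof of Lemma 5

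Let $D_\xi$ be the complement of $\equiv_\xi$ in $W^2$. Let $\theta(x,y,X)$ say that $x,y\in W$ and that either $(x,y)\in D_0$ or, for some $i$, one of the following holds:
$$\exists x'\big(xR_ix'\wedge\forall y'(yR_iy'\to X(x',y'))\big),$$
$$\exists y'\big(yR_iy'\wedge\forall x'(xR_ix'\to X(x',y'))\big).$$
This is a positive formula over Borel relations. Its operator maps $D_\xi$ to $D_{\xi+1}$, and $I^0\subseteq D_0\subseteq I^1$. By monotonicity, $I^k\subseteq D_k\subseteq I^{k+1}$ for finite $k$. Hence $I^\xi=D_\xi$ for all $\xi\ge\omega$, and the rank is at most $\max(\omega,|\theta|)\le\kappa$. ∎

### A.4 Proof of Lemma 6

**Step 1: closed relations suffice.** Write $\bar k=0^k1^\omega$ and $Z=\{0^\omega\}$. If the sets $F_k\subseteq\mathcal C^r$ are closed, then so is
$$F=(\mathcal C^r\times Z)\cup\bigcup_k\big(F_k\times\{\bar k\}\big),$$
and the formula $\exists z\,(F(\bar x,z)\wedge\neg Z(z))$ defines $\bigcup_kF_k$. So all $F_\sigma$ and $G_\delta$ relations are first-order definable from closed ones. Every analytic subset of $\mathcal C^r$ is the projection of a $G_\delta$ subset of $\mathcal C^{r+1}$ [9, §14]. Hence all projective relations are definable from closed ones.

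Substituting these definitions into $\theta$ does not change its stages. We may thus assume that $\theta$ uses only closed relations and is in negation normal form. Let its variables be $x_1,\dots,x_r$. For a $k$-tuple $\bar x$, let $\bar x^+\in\mathcal C^r$ be $\bar x$ padded with copies of $0^\omega$.

**Step 2: a closed game.** The set $G$ of positions consists of two special positions, *true* and *false*, and of the pairs $(\psi,s)$. Here $s\in\mathcal C^r$, and $\psi$ is either a subformula of $\theta$ or the formula $X(x_1,\dots,x_k)$. Each position is existential or universal, with the following moves.

| Position | Kind | Moves |
|---|---|---|
| $(\psi_1\vee\psi_2,s)$ | existential | to $(\psi_1,s)$ and $(\psi_2,s)$ |
| $(\psi_1\wedge\psi_2,s)$ | universal | to $(\psi_1,s)$ and $(\psi_2,s)$ |
| $(\exists x_l\,\psi,s)$ | existential | to all $(\psi,s')$ with $s'=s$ outside $x_l$ |
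| $(\forall x_l\,\psi,s)$ | universal | to all $(\psi,s')$ with $s'=s$ outside $x_l$ |
| $(X(\bar y),s)$ | existential | to $(\theta,s(\bar y)^+)$ |
| $(Q(\bar y),s)$ | existential | to *true* if $s(\bar y)\in Q$, otherwise none |
| $(\neg Q(\bar y),s)$ | universal | to *false* if $s(\bar y)\in Q$, otherwise none |
| *true* | universal | none |
| *false* | existential | none |

The space $G$ is compact and the two kinds of position form clopen sets. The move relation $E$ is closed, because each $Q$ is closed.

Put $T_0=\emptyset$. Let $T_{\xi+1}$ consist of the existential $g$ with $E(g)\cap T_\xi\neq\emptyset$ and the universal $g$ with $E(g)\subseteq T_\xi$. Take unions at limits, and let $T_\infty$ be the union of all stages. Put $g(\bar x)=(X(x_1,\dots,x_k),\bar x^+)$. We claim that
$$g(\bar x)\in T_\xi\ \Rightarrow\ \bar x\in I^\xi,\qquad\quad\bar x\in I^\infty\ \Rightarrow\ g(\bar x)\in T_\infty.\tag{3}$$

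For the first implication, we show by induction on $\xi$ that if $(\psi,s)\in T_\xi$, then $s$ satisfies $\psi$ with $X=I^\xi$. If $(X(\bar y),s)\in T_{\xi+1}$, the induction hypothesis gives $\theta(s(\bar y),I^\xi)$, that is, $s(\bar y)\in I^{\xi+1}$. The cases $Q$ and $\neg Q$ follow from the table, since *false* belongs to no stage. The other cases, and limit stages, follow from positivity.

For the second implication, let $J=\{\bar x:(\theta,\bar x^+)\in T_\infty\}$. Induction on $\psi$ shows that if $s$ satisfies $\psi$ with $X=J$, then $(\psi,s)\in T_\infty$. So $\theta(\bar x,J)$ implies $\bar x\in J$, whence $I^\infty\subseteq J$. Finally, $\bar x\in J$ implies $g(\bar x)\in T_\infty$.

**Step 3: from the game to a model.** We define a one-agent model $M_\theta$, whose hierarchies are taken over all atoms. It has two states $g^0,g^1$ for every $g\in G$. For each universal $g$ it also has a state $u_g$, and a state $u_{g,h}$ for every $h\in E(g)$.

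The states $g^0,g^1$ carry the label $(0,g)$, and the states $u_g,u_{g,h}$ carry the label $(1,g)$. Labels are turned into valuations by a continuous injection $\{0,1\}\times G\to2^{\mathit{Atm}}$.

For existential $g$ and $\varepsilon\in\{0,1\}$, the alternatives are
$$R(g^\varepsilon)=\{h^\varepsilon:h\in E(g)\}.$$
For universal $g$, they are
$$R(g^1)=\{u_{g,h}:h\in E(g)\},\qquad R(g^0)=R(g^1)\cup\{u_g\},$$
$$R(u_g)=\{f^0:f\in E(g)\},\qquad R(u_{g,h})=R(u_g)\cup\{h^1\}.$$
Since $E$ is closed, $M_\theta$ is a closed model. We claim that
$$g\notin T_\xi\ \Rightarrow\ g^0\equiv_\xi g^1,\qquad\quad g\in T_\xi\ \Rightarrow\ g^0\not\sim g^1.\tag{4}$$
We argue by induction on $\xi$. The zero and limit cases are immediate.

Suppose $g\notin T_{\xi+1}$.

- If $g$ is existential, then $h^0\equiv_\xi h^1$ for all $h\in E(g)$. So $g^0\equiv_{\xi+1}g^1$.
- If $g$ is universal, then $h^0\equiv_\xi h^1$ for some $h\in E(g)$, and so $u_g\equiv_\xi u_{g,h}$. As $u_g$ is the only alternative not shared by $g^0$ and $g^1$, we get $g^0\equiv_{\xi+1}g^1$.

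Suppose $g\in T_{\xi+1}$.

- If $g$ is existential, then $h^0\not\sim h^1$ for some $h\in E(g)$. The only alternative of $g^1$ with the label of $h^0$ is $h^1$. So $g^0\not\sim g^1$.
- If $g$ is universal, then $h^0\not\sim h^1$ for all $h\in E(g)$. The only alternative of $u_g$ with the label of $h^1$ is $h^0$, so $u_g\not\sim u_{g,h}$ for all $h\in E(g)$. Thus the alternative $u_g$ of $g^0$ has no match at $g^1$, and $g^0\not\sim g^1$.

**Step 4: removing the atoms.** Let $W$ be the set of states of $M_\theta$, and regard the valuation as a continuous map $\ell:W\to\mathcal C$. Let $\sigma$ be the shift on $\mathcal C$, which deletes the first digit.

The frame $N$ has domain $W\sqcup\mathcal C\sqcup\{c,d\}$. It keeps the edges of $M_\theta$ and has the following additional edges:

- $w\to\ell(w)$ and $w\to c$, for $w\in W$;
- $z\to\sigma(z)$, for $z\in\mathcal C$;
- $z\to d$, for $z\in\mathcal C$ with $z(0)=1$;
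- $c\to d$.

This frame is closed. States of $W$ with equal valuations receive the same new alternatives. Hence, by induction on $\xi$, if $w\equiv_\xi v$ in $M_\theta$ then $w\equiv_\xi v$ in $N$.

Now $d$ is the only state without alternatives, and $c$ is the only state whose set of alternatives is $\{d\}$. The states of $W$ are those that have $c$ as an alternative. So bisimilarity in $N$ respects the partition into $W$, $\mathcal C$, $\{c\}$ and $\{d\}$.

If $z\sim z'$ in $\mathcal C$, then $z(0)=z'(0)$ and $\sigma(z)\sim\sigma(z')$. Iterating gives $z=z'$. Consequently, if $w\sim v$ in $N$ with $w,v\in W$, then $\ell(w)=\ell(v)$ and their alternatives in $W$ match. So bisimilarity in $N$ restricts to a bisimulation of $M_\theta$.

It follows that (4) also holds in $N$. Put $a(\bar x)=g(\bar x)^0$ and $b(\bar x)=g(\bar x)^1$. These maps are continuous, and the lemma follows from (3) and (4). ∎

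### A.5 Proof of Lemma 7

Write $N=(W,R)$ and take $\Pi=\Pi_\alpha$.

**First case.** Let $t_0\to_{i_0}t_1\to_{i_1}\cdots\to_{i_{l-1}}t_0$ be a cycle of $G_\alpha$. Define a closed model on $W\times\mathbb Z/l\mathbb Z$ as follows. The state $(w,r)$ has pattern $t_r$ and valuation $t_r\cap\mathit{Atm}$. Its alternatives for agent $i_r$ are $R(w)\times\{r+1\}$, and it has none for the other agents.

Induction on $\xi$, simultaneously for all $r$, gives $(w,r)\equiv_\xi(v,r)$ iff $w\equiv_\xi v$.

Lemma 2 yields an isomorphism $e$ onto a generated submodel of $\mathbf B$. Every $t_r$ satisfies $\alpha$, so the image lies in $\mathbf B_\alpha$ and is a generated submodel of it. Put $j(w)=e(w,0)$.

**Second case.** Let $t$ be the pattern of a state in $\mathbf{CB}_\alpha$. Then $t\models\alpha$ and $t\to_it$ for all $i$. Choose $q\in P$ not occurring in $\alpha$.

Define a closed model on $W\times\{0,1\}$ in which every state has pattern $t$. The valuation at $(w,\varepsilon)$ is $t\cap\mathit{Atm}$, with $q$ added iff $\varepsilon=1$. Every agent has a loop at every state. In addition, agent 1 has the alternatives $R(w)\times\{1-\varepsilon\}$ at $(w,\varepsilon)$.

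States with different second coordinates disagree on $q$. Hence $(w,\varepsilon)\equiv_{\xi+1}(v,\varepsilon)$ holds iff both of the following hold:

- $(w,\varepsilon)\equiv_\xi(v,\varepsilon)$;
- $R(w)\times\{1-\varepsilon\}$ and $R(v)\times\{1-\varepsilon\}$ meet the same $\equiv_\xi$-classes.

By induction on $\xi$, we obtain $(w,\varepsilon)\equiv_\xi(v,\varepsilon)$ iff $w\equiv_\xi v$.

Apply Lemma 2. The model is reflexive, so its image is a generated submodel of $\mathbf B$ lying in $\mathbf{CB}_\alpha$. Put $j(w)=e(w,0)$. ∎

### A.6 Proof of Theorem 9

The cases of rank $\kappa$ are given by (2). Suppose that $G_\alpha$ has no cycle. Taking patterns sends each path in $\mathbf B_\alpha$ to a path in $G_\alpha$. So all paths in $\mathbf B_\alpha$ have fewer than $2^{|\Pi_\alpha|}$ edges.

If all paths from $w$ and from $v$ have fewer than $k$ edges, then $w\equiv_kv$ implies $w\sim v$. For $k=1$ this holds because there are no alternatives. For larger $k$, apply the induction hypothesis to the matching alternatives. Taking $k=2^{|\Pi_\alpha|}$ and using (1) gives the bound. ∎

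### A.7 Proof of Theorem 10

By Theorem 9, we must decide whether $G_\alpha$ has a cycle. Vertices have polynomial size, and vertices and edges can be recognized in polynomial time. A cycle can be guessed one vertex at a time, so the problem is in NPSPACE, which equals PSPACE.

For hardness, fix a deterministic polynomial-space machine that always halts, and an input $x$. Encode a configuration together with a binary step counter by a string $c\in\{0,1\}^m$, with $m$ polynomial in $|x|$. The counter is wide enough never to become full during the run on $x$.

If $c$ is accepting, let $f(c)$ be the initial configuration on $x$ with counter zero; we call this a reset. Otherwise $f(c)$ performs one machine step and increments the counter. With the usual local encoding, bit $r$ of $f(c)$ is given by a propositional formula $\varphi_r(p_1,\dots,p_m)$ of polynomial size. On ill-formed strings the machine step may be arbitrary.

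Let $\mathit{ok}$ say that $c$ is not rejecting and that its counter is not full. Put
$$\alpha_x=\mathit{ok}\wedge\bigwedge_{r\le m}\big((\varphi_r\to\triangle_1p_r)\wedge(\neg\varphi_r\to\triangle_1\neg p_r)\big)\wedge\bigwedge_{i>1}\triangle_i(p_1\wedge\neg p_1).$$
Every edge of $G_{\alpha_x}$ belongs to agent 1, and leads from a pattern encoding some $c$ to a pattern encoding $f(c)$. The counter increases along every edge that is not a reset, so a cycle contains a reset. From there the cycle follows the run on $x$ until the next reset. Hence the machine accepts $x$.

Conversely, an accepting run yields a cycle. For each of its configurations, take the pattern that contains only those explicit beliefs that $\alpha_x$ requires. ∎

### A.8 Proof of Proposition 11

For states $Y$ and $Y'$, let $S(Y,Y')$ be the following state. Its valuation is $\{p_k:Y\models\pi_k\}$, the base of agent 1 is
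$$\{\pi_k:Y'\models\pi_k\}\cup\{\neg\pi_k:Y'\not\models\pi_k\},$$
and the other bases are empty. We have $R_1(S(Y,Y'))=\{Y'\}$ and $S(Y,Y)\in R_1(B^*)$. Moreover, every $A\in R_1(B^*)$ with the valuation of $S(Y,Y')$ satisfies $R_1(A)\subseteq\{Y\}$.

Given $\xi<\kappa$, Theorem 4 provides $Y\equiv_\xi Y'$ with $Y\not\sim Y'$. The set $F=R_1(B^*)\cup\{S(Y,Y')\}$ is closed. Obtain $B'$ from $B^*$ by giving agent 1 all formulas true throughout $F$. A closed set is the intersection of the clopen sets that include it, so $R_1(B')=F$.

Since $S(Y,Y')\equiv_{\xi+1}S(Y,Y)$, we have $B'\equiv_{\xi+2}B^*$, and hence $B'\equiv_\xi B^*$.

Suppose $B'\sim B^*$. Then $S(Y,Y')\sim A$ for some $A\in R_1(B^*)$. This $A$ has the same valuation as $S(Y,Y')$, so $R_1(A)\subseteq\{Y\}$. It follows that $Y'\sim Y$, a contradiction. ∎

### A.9 Proof of Theorem 12

**Upper bound.** In either context, replace each state by all the programs that compute it. This preserves and reflects every $\equiv_\xi$. The set of these programs is arithmetical, and so are the relations $R_i$ and $\equiv_0$ on it.

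The formula of A.3 therefore defines a positive arithmetical operator on $\omega^2$. By Spector's theorem, every such operator closes in at most $\omega_1^{CK}$ stages [18, 16]. As in A.3, the rank is at most $\omega_1^{CK}$.

**Lower bound.** Let $\prec$ be a computable well-ordering of $\omega$, of type $\zeta$. With the notation of A.4, put $\Omega=Z\cup\{\bar k:k\in\omega\}$ and
$$F=\{(\bar k,\bar l):k\prec l\}\cup(Z\times\Omega)\cup(\Omega\times Z).$$
The sets $\Omega$, $Z$ and $F$ are effectively closed, that is, their complements are computably enumerable unions of cylinders. With variables ranging over $\Omega$, consider
$$\theta(x,X)=\forall y\,\big(\neg F(y,x)\vee Z(y)\vee Z(x)\vee X(y)\big).$$
We have $\bar k\in I^\xi$ iff the position of $k$ in $\prec$ is below $\xi$. Hence $|\theta|\ge\zeta$.

Steps 2–4 of A.4 apply unchanged with assignments in $\Omega^r$ and a computable labelling. Follow them by the second construction of A.5, for a propositional tautology $\alpha$. We obtain a reflexive model $M$ whose domain and relations are effectively closed and whose valuation is computable.

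Let $M_0$ be the submodel of $M$ generated by the copies of the states of $M_\theta$. For each $\xi<\zeta$, it contains two states that are $\equiv_\xi$-equivalent and not bisimilar. All its points are computable. Apart from finite tags, they are tuples from $\Omega$, shifts of computable labels, or the states $c$ and $d$.

It remains to make the embedding of A.1 effective for $M$. We compute from each prime $\pi$ a clopen subset of $\mathcal C$ whose trace on the domain of $M$ is $\|\pi\|$. Only clause 4 needs an argument.

Given a clopen set $A$, the set $\{w:\exists v\,(wR_iv\wedge v\notin A)\}$ is the projection of an effectively closed subset of $\mathcal C^2$. By compactness it is effectively closed, uniformly in $A$. We can therefore compute a sequence of clopen sets, some possibly empty, whose union is its complement. This is what clause 4 requires.

So $e$ sends computable points to computable states. Then $e[M_0]$ is a generated submodel of $\mathbf B$ that consists of computable correct states. It is therefore a generated submodel of both contexts, and both have rank at least $\zeta$. Such ordinals $\zeta$ are cofinal in $\omega_1^{CK}$, which completes the proof. ∎
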